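\documentclass{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[sort]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Integral-Type Event-Triggered Model Predictive Control of One-Sided Lipschitz Systems with Sharp Disturbance Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how large an additive disturbance integral-type event-triggered model predictive control (MPC) can tolerate. The plant is input-constrained with one-sided Lipschitz constant $L$, and the disturbance ranges over a norm ball. A new robustness constraint on the nominal prediction is proposed. Suppose that some causal controller, possibly measuring the disturbance continuously, meets a state bound against disturbances of size $\sigma$. Then the proposed MPC with minimum inter-event time $\tau$ is recursively feasible for every disturbance bound $\rho<\sigma e^{-L\tau}$ and every horizon $T\ge\tau$. It inherits the state bound, which may be an input-to-state stability estimate, with an explicit loss. On a scalar plant, no controller that runs open loop between events improves the factor $e^{-L\tau}$. Finding the best constraint is an offline reachability problem, but an explicit constraint is obtained from a terminal feedback and one feasible nominal trajectory. It admits larger disturbances than the theorem of Sun, Chen and Shi, needs no separate stability condition, and gives an ultimate bound linear in $\rho$. When the trajectory is long enough, no larger disturbance bound follows from these data. Two examples are worked out.
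\end{abstract}

\section{Introduction}
Event-triggered control saves communication by closing the loop only when a monitored quantity calls for it~\cite{astrom,tabuada}. An event-triggered mechanism (ETM) may monitor an instantaneous error or, as in~\cite{mousavi}, its integral. Model predictive control (MPC) suits this mode of operation, because each optimization returns an input signal that the actuator can play until the next event. The plant then runs without feedback for a while. A basic question about event-triggered MPC (ET-MPC) is therefore how much disturbance it can withstand for a given inter-event time.

The results that bear on this question fall into two groups. (1) {\bf Nominal predictions executed in open loop.} Li and Shi~\cite{li} combined a threshold ETM with a robustness constraint, that is, a shrinking bound on the norm of the predicted state. Sun, Chen and Shi~\cite{sun} introduced an integral-type ETM and a linearly shrinking constraint. They established recursive feasibility for disturbances of order $e^{-LT}$, where $L$ is a Lipschitz constant and $T$ is the horizon, and ultimate boundedness under a further inequality. Hashimoto, Adachi and Dimarogonas~\cite{hashimoto} avoided arguments based on cost decrease by shrinking the horizon. Their bound is of order $e^{-LT_0}$, where $T_0$ is the time that the first prediction needs to reach the terminal set. The inherent robustness of periodic MPC was quantified through the logarithmic norm in~\cite{yu}. These analyses carry the prediction error all the way to the terminal set, which is the source of the exponential factor. (2) {\bf Designs built on a feedback certificate.} Tube MPC limits error growth by an ancillary feedback. It has been made event-triggered for linear systems~\cite{brunner}, while the nonlinear designs in~\cite{koehler,dejong} rest on incremental stabilizability or contraction metrics and apply the feedback at every instant. Precomputed sequences of robust sets are used in~\cite{limon}, and a smooth Lyapunov and barrier pair in~\cite{olucak}. Control Lyapunov and barrier functions can also be implemented with intermittent updates~\cite{proskurnikov,breeden}, at rates that depend on their regularity. To the best of our knowledge, no existing result compares the disturbance tolerated by nonlinear ET-MPC with the largest one that an arbitrary controller can tolerate on the same plant.

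In this paper, we make that comparison for {\bf integral-type ET-MPC}, assuming a one-sided Lipschitz plant and a disturbance that ranges over a norm ball. We keep the nominal predictions and the open-loop execution of~\cite{sun} and redesign the robustness constraint. There are three contributions: 1) If any causal controller meets a state bound against disturbances of size $\sigma$, then ET-MPC with minimum inter-event time $\tau$ is recursively feasible for all $\rho<\sigma e^{-L\tau}$ and all $T\ge\tau$, and it inherits the bound with an explicit loss (Theorems~\ref{th:feas} and~\ref{th:stab}). As $\tau\to0$, it thus approaches the largest tolerable disturbance of each individual plant (Corollary~\ref{cor:opt}). The constraint that achieves this comes from an offline reachability problem. 2) Using only the standing assumptions of~\cite{sun}, we construct an explicit ball constraint. It admits a strictly larger disturbance than~\cite{sun}, drops the side conditions imposed there, and gives an ultimate bound of order $\rho$ in place of $\sqrt\rho$ (Theorem~\ref{th:explicit}). 3) A scalar plant shows that the factor $e^{-L\tau}$ and the additive loss are best possible, and that the explicit bound is best possible for long initial trajectories (Theorem~\ref{th:sharp}). We also give a family of plants on which the algorithm of~\cite{sun}, with diagonal weights, fails under exponentially small disturbances, whereas ours tolerates a fixed level.

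Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:scheme} describes the control scheme. Feasibility, stability and sharpness are proved in Section~\ref{sec:main}. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusion} concludes.

\noindent\textbf{Notations:} The Euclidean norm is $\|x\|$, and $\|x\|_P=\sqrt{x^\top Px}$. We fix an arbitrary norm $|\cdot|$ on $\mathbb{R}^n$ with closed unit ball $\Ball$, and $\oplus$ is the Minkowski sum. Let
\[
[y,g]=\lim_{h\downarrow0}\,(|y+hg|-|y|)/h,
\]
which equals $y^\top Pg/\|y\|_P$ for the $P$-norm and $y\neq0$. This bracket is subadditive and positively homogeneous in $g$, and it is unchanged by positive scaling of $y$. Moreover, $[y,g]\le|g|$, $[y,ay]=a|y|$ for real $a$, and $\frac{\dd}{\dd t}|y|=[y,\dot y]$ almost everywhere (a.e.) for absolutely continuous $y$. For $\mu\ge0$ we write
\[
|\omega|_{\mu,t}=\operatorname*{ess\,sup}_{0\le s\le t}e^{-\mu(t-s)}|\omega(s)|,\qquad |\omega|_{\mu,0}=0 .
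\]

\section{Problem Formulation}\label{sec:problem}
The plant is
\begin{equation}\label{eq:plant}
\dot x(t)=f(x(t),u(t))+\omega(t),\qquad x(0)=x_0\in\mathbb{R}^n .
\end{equation}
Inputs are measurable functions with values in a compact set $\Ucal$. The disturbance is measurable with $|\omega(t)|\le\rho$, where $\rho>0$. Setting $\omega=0$ gives the nominal system.

\begin{assumption}\label{as:lip}
The map $f$ is continuous, and locally Lipschitz in $x$ uniformly in $u\in\Ucal$. There is $L>0$ such that, for all $x,z\in\mathbb{R}^n$ and $u\in\Ucal$,
\[
[x-z,f(x,u)-f(z,u)]\le L|x-z| .
\]
\end{assumption}

Any Lipschitz constant for the norm $|\cdot|$ can serve as $L$. Solutions are unique and exist for all $t\ge0$, because
\begin{equation}\label{eq:growth}
\tfrac{\dd}{\dd t}|x|\le L|x|+\max_{u\in\Ucal}|f(0,u)|+|\omega| .
\end{equation}

We recall the result to be improved, with $\rho$ and $L$ measured in the $P$-norm. In~\cite{sun}, a local feedback contracts the ball of radius $\epsilon$ at a rate $\gamma$, predictions must end in the ball of radius $\alpha\epsilon$ with $\alpha\in(0,1)$, and the guaranteed inter-event time is $\tau<T$. Theorem~2 of~\cite{sun} requires a lower bound on the slope of the robustness constraint together with
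\begin{equation}\label{eq:old}
\begin{gathered}
L\tau>1,\qquad \gamma\tau\ge\ln(1/\alpha),\\
\rho\tau\Big(e^{L\tau}+\frac{1}{L\tau-1}\Big)e^{L(T-\tau)}\le(1-\alpha)\epsilon .
\end{gathered}
\end{equation}
Under one more inequality, Theorem~3 of~\cite{sun} bounds $\|x\|_P^2$ ultimately by a quantity of order $\rho$.

Our benchmark is the class of all causal controllers. Fix a disturbance level $\sigma>0$ and a forgetting rate $\mu\ge0$. The basic case is $\mu=0$; a positive rate lets the effect of old disturbances fade.

\begin{definition}\label{def:causal}
A \emph{causal controller} assigns an input to each measurable $\omega:[0,\infty)\to\sigma\Ball$, in such a way that disturbances agreeing a.e.\ on $[0,t]$ receive inputs agreeing a.e.\ on $[0,t]$. A \emph{specification} is a family of sets $\Xcal(t,m)\subseteq\mathbb{R}^n$, $t\ge0$, $m\in[0,\sigma]$, nondecreasing in $m$. It is \emph{achievable from $x_0$} if some causal controller ensures $x(t)\in\Xcal(t,|\omega|_{\mu,t})$ for all $t\ge0$ and all such $\omega$.
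\end{definition}

A causal controller may be dynamic or discontinuous, and it may read the current disturbance. The main example of a specification is
\begin{equation}\label{eq:iss}
|x(t)|\le b(t)+\chi(|\omega|_{\mu,t})
\end{equation}
with $\chi$ nondecreasing. This covers ultimate boundedness and input-to-state stability (ISS) estimates, including those with fading memory in the spirit of~\cite{gruene}. The robustness constraint will be built from the following object.

\begin{definition}\label{def:bridge}
A family of sets $S(t,m)$, $t\ge0$, $m\in[0,\sigma]$, nondecreasing in $m$, is a \emph{bridge after time $t^\circ$} if the following holds. For all $t\ge t^\circ$, $m\in[0,\sigma]$, $z(t)\in S(t,m)$ and $v\in m\Ball$, there is an input for which the solution of
\[
\dot z(s)=f(z(s),u(s))+e^{-\mu(s-t)}v
\]
satisfies $z(s)\in S(s,e^{-\mu(s-t)}m)$ for all $s\ge t$.
\end{definition}

This is a variant of the stable bridges of Krasovskii and Subbotin~\cite{ks}. Nesting bridges by the disturbance level is an idea of Ganebny, Kumkov and Patsko~\cite{ganebny}. The sets need not be smooth, convex or closed. The next lemma is the standard link between strategies and bridges.

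\begin{lemma}\label{lem:bridge}
Let $S^*$ be the union of all bridges $S$ after time $0$ with $S(t,m)\subseteq\Xcal(t,m)$ for all $t,m$. Then $S^*$ is a bridge after time $0$, and $S^*(0,0)$ contains every $x_0$ from which $\Xcal$ is achievable.
\end{lemma}
\begin{IEEEproof}
Definition~\ref{def:bridge} is preserved under unions. Let a causal controller achieve $\Xcal$ from $x_0$, with trajectories $x(\cdot\,;\omega)$. Put $S(t,m)=\{x(t;\omega):|\omega|_{\mu,t}\le m\}$, where $\omega$ takes values in $\sigma\Ball$. This family is nondecreasing in $m$, is contained in $\Xcal$, and has $x_0\in S(0,0)$. Given $\omega$ with $|\omega|_{\mu,t}\le m$ and $v\in m\Ball$, let $\omega'$ equal $\omega$ on $[0,t]$ and $e^{-\mu(s-t)}v$ for $s>t$. Causality gives $x(t;\omega')=x(t;\omega)$, and $|\omega'|_{\mu,s}\le e^{-\mu(s-t)}m$ for $s\ge t$. Hence the input assigned to $\omega'$ is the one required in Definition~\ref{def:bridge}.
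\end{IEEEproof}

Our aim is an ET-MPC scheme that comes as close as possible to any achievable specification while keeping its events at least $\tau$ apart.

\section{Integral-type Event-Triggered MPC}\label{sec:scheme}
\subsection{Optimization Problem}
The design parameters are a bridge $S$, times $0<\tau\le T$, and a constant
\[
c>e^{L_\mu\tau},\qquad\text{where } L_\mu=L+\mu .
\]
They determine
\begin{gather*}
\eta(s)=\frac{e^{L_\mu s}-1}{L_\mu},\qquad \nu=\frac{c-e^{L_\mu\tau}}{2L_\mu},\\
G(s)=\nu+\eta(\tau)-\eta(\min\{s,\tau\}).
\end{gather*}
Thus $G$ decreases from $G(0)=\nu+\eta(\tau)\le(c-1)/L_\mu$ to $G(\tau)=\nu>0$ and is constant afterwards.

Events occur at $0=t_0<t_1<\cdots$. The controller stores a scalar disturbance estimate $w_k$, starting from any $w_0\in[0,\rho]$, and we write $w(s;t_k)=w_ke^{-\mu(s-t_k)}$. The problem at $t_k$ is
\begin{equation}\label{eq:ocp}
\begin{split}
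\min_{\hat u}\ \int_{t_k}^{t_k+T}&\big(\|\hat x(s;t_k)\|_Q^2+\|\hat u(s;t_k)\|_R^2\big)\,\dd s\\
&+\|\hat x(t_k+T;t_k)\|_P^2
\end{split}
\end{equation}
subject to $\hat x(t_k;t_k)=x(t_k)$ and, for $s\in[t_k,t_k+T]$,
\begin{gather}
\dot{\hat x}(s;t_k)=f(\hat x(s;t_k),\hat u(s;t_k)),\quad \hat u(s;t_k)\in\Ucal,\notag\\
\hat x(s;t_k)\in S\big(s,cw(s;t_k)\big)\oplus w(s;t_k)G(s-t_k)\Ball .\label{eq:rc}
\end{gather}
The pair that is applied is denoted by $(\hat x^*,\hat u^*)$. Our proofs use only its feasibility. The results therefore hold for any cost and any suboptimal solver, and a minimizer need not exist.

\begin{remark}
The robustness constraints in~\cite{li,sun} contract towards the terminal set over the whole horizon. Constraint~\eqref{eq:rc} contracts towards the bridge, and it finishes doing so after time $\tau$. The error revealed at an event is thus absorbed before the next event can occur, and it is never propagated over the horizon.
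\end{remark}

\subsection{Integral-type Event-Triggered Mechanism}
Define the weighted prediction error and the triggering level by
\begin{gather*}
E_k(s)=e^{\mu(s-t_k)}|x(s)-\hat x^*(s;t_k)|,\\
\delta_k=w_k\int_0^\tau\eta(s)\,\dd s .
\end{gather*}
The next event is $t_{k+1}=t_k+H_k$, where
\begin{equation}\label{eq:etm}
H_k=\min\Big\{h\in[\tau,T]:\int_{t_k}^{t_k+h}E_k(s)\,\dd s\ge\delta_k\Big\},
\end{equation}
and $H_k=T$ if the set is empty. At that event the estimate becomes
\begin{equation}\label{eq:update}
w_{k+1}=e^{-\mu H_k}\max\big\{w_k,\ E_k(t_{k+1})/\eta(\tau)\big\}.
\end{equation}
All bounds below are expressed through
\[
\bar w(t)=\max\{w_0e^{-\mu t},\,|\omega|_{\mu,t}\}\le\rho .
\]
The first theorem shows that the integral rule has the same peak error bound as periodic sampling with period $\tau$, however long it actually waits.

\begin{theorem}\label{th:etm}
Let Assumption~\ref{as:lip} hold, and let problem~\eqref{eq:ocp} be feasible at $t_0,\dots,t_k$. Then: 1) $\tau\le t_{k+1}-t_k\le T$; 2) for $t\in[t_k,t_{k+1}]$, we have $w(t;t_k)\le\bar w(t)$ and
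\begin{equation}\label{eq:peak}
|x(t)-\hat x^*(t;t_k)|\le\bar w(t)\,\eta(\min\{t-t_k,\tau\});
\end{equation}
3) $w_{k+1}\le\bar w(t_{k+1})$.
\end{theorem}
\begin{IEEEproof}
Property 1) is built into~\eqref{eq:etm}. We prove 2) and 3) assuming $w_k\le\bar w(t_k)$. This holds for $k=0$, and 3) passes it on to $k+1$.

Step 1: A differential inequality. Fix $t\in[t_k,t_{k+1}]$ and put $W=e^{\mu(t-t_k)}\bar w(t)$. Since $e^{\mu t}\bar w(t)$ is nondecreasing, $w_k\le W$, that is, $w(t;t_k)\le\bar w(t)$. The plant and the prediction receive the same input, so Assumption~\ref{as:lip} gives
\[
\dot E_k\le L_\mu E_k+W\ \text{ a.e.\ on }[t_k,t],\qquad E_k(t_k)=0 .
\]
Hence $E_k(t)\le W\eta(t-t_k)$. This proves~\eqref{eq:peak} if $t\le t_k+\tau$ or $W=0$.

Step 2: The case $t>t_k+\tau$ and $W>0$. Here~\eqref{eq:etm} implies $\int_{t_k}^tE_k\,\dd s\le\delta_k$. The function
\[
\Psi(a)=\int_0^a\frac{r}{L_\mu r+W}\,\dd r
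\]
is strictly increasing, and Step 1 gives $\frac{\dd}{\dd s}\Psi(E_k)\le E_k$ a.e. Also $\frac{\dd}{\dd s}\Psi(W\eta)=W\eta$, because $\dot\eta=L_\mu\eta+1$. Therefore
\[
\Psi(E_k(t))\le\delta_k\le W\int_0^\tau\eta(s)\,\dd s=\Psi(W\eta(\tau)),
\]
which is~\eqref{eq:peak}. Property 3) follows by inserting 2), at $t=t_{k+1}$, into~\eqref{eq:update}.
\end{IEEEproof}

\begin{remark}
If $\mu=0$ and $w_0=\rho$, then $w_k=\rho$ for all $k$, and by Step~1 the integral cannot reach $\delta_k$ before time $\tau$. In this case~\eqref{eq:etm} is the ETM of~\cite{sun} with a constant level. A smaller $w_0$ or a positive $\mu$ makes the guarantees scale with the disturbance that actually occurs.
\end{remark}

\subsection{The Closed-Loop System}
On $[t_k,t_{k+1})$ the plant evolves according to
\begin{equation}\label{eq:cl}
\dot x(t)=f(x(t),\hat u^*(t;t_k))+\omega(t).
\end{equation}
No ancillary feedback acts between events, and there is no switch to a local controller. Algorithm~\ref{alg} summarizes the scheme.

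\begin{algorithm}
\caption{Integral-type ET-MPC with a bridge constraint}\label{alg}
\begin{algorithmic}[1]
\STATE Set $t_0=0$ and choose $w_0\in[0,\rho]$;
\FOR{$k=0,1,2,\dots$}
\STATE Compute a feasible pair $(\hat x^*,\hat u^*)$ for~\eqref{eq:ocp} at $t_k$;
\STATE Play $\hat u^*(\cdot\,;t_k)$ until~\eqref{eq:etm} produces $t_{k+1}$;
\STATE Transmit $x(t_{k+1})$ and compute $w_{k+1}$ from~\eqref{eq:update};
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}
\subsection{Feasibility Analysis}
The usual candidate solution is the tail of the previous input. We construct a fresh one instead. An auxiliary copy of the plant, called the guide, moves on the bridge. A fictitious disturbance pulls the guide towards the nominal prediction, and both receive the input with which the bridge answers that disturbance.

\begin{lemma}\label{lem:steer}
Let Assumption~\ref{as:lip} hold, and let $S$ be a bridge after time $t^\circ$. If $t_k\ge t^\circ$, $cw_k\le\sigma$ and
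\begin{equation}\label{eq:near}
x(t_k)\in S(t_k,cw_k)\oplus w_kG(0)\Ball ,
\end{equation}
then problem~\eqref{eq:ocp} is feasible at $t_k$.
\end{lemma}
\begin{IEEEproof}
For $w_k=0$, apply Definition~\ref{def:bridge} with $m=0$ and $v=0$. Now let $w_k>0$.

Step 1: The guide. Choose $z(t_k)\in S(t_k,cw_k)$ with $|x(t_k)-z(t_k)|\le w_kG(0)$, and set $\tilde x(t_k)=x(t_k)$. For an input $\tilde u$ and a measurable $v$ with $|v|\le cw_k$, consider on $[t_k,t_k+T]$
\[
\dot{\tilde x}=f(\tilde x,\tilde u),\qquad \dot z=f(z,\tilde u)+e^{-\mu(s-t_k)}v .
\]
The scaled difference $y=e^{\mu(s-t_k)}(\tilde x-z)$ satisfies
\begin{equation}\label{eq:ydot}
\dot y=\mu y+e^{\mu(s-t_k)}\big(f(\tilde x,\tilde u)-f(z,\tilde u)\big)-v .
\end{equation}
By~\eqref{eq:growth}, $\tilde x$ and $z$ stay in a compact set that does not depend on $\tilde u$ or $v$. So $|\dot y|\le C$ for a constant $C>0$ independent of both. Fix $h>0$ with
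\begin{equation}\label{eq:step}
2Ch\le L_\mu\nu^2w_k/c ,
\end{equation}
and put $s_j=t_k+jh$.

We define $v$ and $\tilde u$ successively on the finitely many intervals $[s_j,s_{j+1})$ that meet the horizon. Let $v=v_j=cw_k\,y(s_j)/|y(s_j)|$, or $v_j=0$ if $y(s_j)=0$. Let $\tilde u$ be the input that Definition~\ref{def:bridge} supplies at time $s_j$ for the point $z(s_j)$, the level $cw(s_j;t_k)$ and the vector $e^{-\mu(s_j-t_k)}v_j$. By induction on $j$,
\begin{equation}\label{eq:onbridge}
z(s)\in S\big(s,cw(s;t_k)\big),\qquad s\in[t_k,t_k+T].
\end{equation}

Step 2: The pull on $y$. Suppose that $s\in[s_j,s_{j+1})$ and $|y(s)|\ge w_k\nu$. Since $L_\mu\nu<c$, \eqref{eq:step} gives $|y(s)-y(s_j)|\le Ch<w_k\nu$, so $y(s_j)\ne0$. In any norm, nonzero vectors satisfy $\big|\frac{a}{|a|}-\frac{a'}{|a'|}\big|\le2|a-a'|/|a|$. Hence
\[
\Big|v_j-cw_k\frac{y(s)}{|y(s)|}\Big|\le cw_k\frac{2Ch}{w_k\nu}\le L_\mu\nu w_k ,
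\]
and consequently $[y,-v_j]\le-cw_k+L_\mu\nu w_k$. Together with~\eqref{eq:ydot} and Assumption~\ref{as:lip}, this shows that
\begin{equation}\label{eq:pull}
\tfrac{\dd}{\dd s}|y|\le L_\mu|y|-(c-L_\mu\nu)w_k
\end{equation}
a.e.\ on the set where $|y|\ge w_k\nu$.

Step 3: Comparison with $G$. Since $c-L_\mu\nu=e^{L_\mu\tau}+L_\mu\nu$, for $s\ne\tau$ we have
\[
L_\mu G(s)-(c-L_\mu\nu)=-e^{L_\mu\min\{s,\tau\}}\le\dot G(s).
\]
Put $D(s)=|y(s)|-w_kG(s-t_k)$, so that $D(t_k)\le0$. Wherever $D>0$ we have $|y|>w_k\nu$, and~\eqref{eq:pull} yields $\dot D\le L_\mu D$ a.e.\ on that set. Gronwall's inequality for $\max\{D,0\}$ gives $D\le0$ on the whole horizon. Thus $|\tilde x(s)-z(s)|\le w(s;t_k)G(s-t_k)$, and by~\eqref{eq:onbridge} the pair $(\tilde x,\tilde u)$ satisfies~\eqref{eq:rc}.
\end{IEEEproof}

\begin{remark}
The guide and the choice of $v_j$ come from the extremal aiming method of~\cite{ks}, and the use of model predictions to span sampling intervals is familiar from predictor feedback~\cite{karafyllis}. In~\cite{ks} the guide is aimed at the measured state, so each aiming step costs a measurement. Here it is aimed at the prediction. The step $h$ is then unrelated to the events, and the constant $C$ disappears from the result.
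\end{remark}

\begin{assumption}\label{as:init}
The family $S$ is a bridge after time $\tau$, and problem~\eqref{eq:ocp} is feasible at $t_0=0$.
\end{assumption}

Theorems~\ref{th:stab} and~\ref{th:explicit} each provide a family that satisfies this assumption.

\begin{theorem}[Feasibility]\label{th:feas}
Let Assumptions~\ref{as:lip} and~\ref{as:init} hold, and let
\begin{equation}\label{eq:cond}
e^{L_\mu\tau}<c\le\sigma/\rho .
\end{equation}
Then problem~\eqref{eq:ocp} is feasible at every $t_k$, for every disturbance bounded by $\rho$. A constant $c$ satisfying~\eqref{eq:cond} exists exactly when
\begin{equation}\label{eq:rhomax}
\rho<\sigma e^{-(L+\mu)\tau}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Suppose that the problem is feasible at $t_0,\dots,t_k$. By Theorem~\ref{th:etm}, $t_{k+1}\ge t_k+\tau\ge\tau$ and $cw_{k+1}\le c\rho\le\sigma$. By~\eqref{eq:update}, $w(t_{k+1};t_k)\le w_{k+1}$. Since $G(t_{k+1}-t_k)=\nu$ and $S$ is nondecreasing in $m$, constraint~\eqref{eq:rc} gives
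\[
\hat x^*(t_{k+1};t_k)\in S(t_{k+1},cw_{k+1})\oplus w_{k+1}\nu\Ball .
\]
Again by~\eqref{eq:update}, $|x(t_{k+1})-\hat x^*(t_{k+1};t_k)|\le w_{k+1}\eta(\tau)$. As $\nu+\eta(\tau)=G(0)$, inclusion~\eqref{eq:near} holds at $t_{k+1}$, and Lemma~\ref{lem:steer} completes the induction.
\end{IEEEproof}

\subsection{Stability Analysis}
The state bound needs no condition beyond~\eqref{eq:cond}. The reason is that the slack in~\eqref{eq:rc} shrinks exactly as fast as the error bound~\eqref{eq:peak} grows.

\begin{theorem}[Stability]\label{th:stab}
Let Assumption~\ref{as:lip} and condition~\eqref{eq:cond} hold.

1) Under Assumption~\ref{as:init}, the closed loop~\eqref{eq:cl} satisfies, for all $t\ge0$,
\begin{equation}\label{eq:incl}
x(t)\in S\big(t,c\bar w(t)\big)\oplus\frac{c-1}{L_\mu}\bar w(t)\Ball .
\end{equation}

2) If a specification $\Xcal$ is achievable from $x_0$, then $S=S^*$ satisfies Assumption~\ref{as:init} for every $T\ge\tau$ and $w_0\in[0,\rho]$, and~\eqref{eq:incl} holds with $\Xcal$ in place of $S$. In particular, if some causal controller achieves~\eqref{eq:iss} for disturbances bounded by $\sigma$, then Algorithm~\ref{alg} with $w_0=0$ achieves
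\begin{equation}\label{eq:issnew}
|x(t)|\le b(t)+\chi\big(c|\omega|_{\mu,t}\big)+\frac{c-1}{L_\mu}|\omega|_{\mu,t}
\end{equation}
for disturbances bounded by $\rho$.
\end{theorem}
\begin{IEEEproof}
Step 1: The inclusion. By Theorems~\ref{th:etm} and~\ref{th:feas}, every $t\ge0$ lies in some $[t_k,t_{k+1}]$, and $w(t;t_k)\le\bar w(t)$. Constraint~\eqref{eq:rc} therefore gives
\[
\hat x^*(t;t_k)\in S(t,c\bar w(t))\oplus\bar w(t)G(t-t_k)\Ball .
\]
Adding~\eqref{eq:peak} and using $G(s)+\eta(\min\{s,\tau\})=G(0)\le(c-1)/L_\mu$ proves~\eqref{eq:incl}.

Step 2: Achievable specifications. By Lemma~\ref{lem:bridge}, $S^*$ is a bridge after time $0$ and $x_0\in S^*(0,0)\subseteq S^*(0,cw_0)$. Lemma~\ref{lem:steer} gives feasibility at $t_0$, so Assumption~\ref{as:init} holds. Step 1 and $S^*\subseteq\Xcal$ give the inclusion for $\Xcal$. The choice $\Xcal(t,m)=(b(t)+\chi(m))\Ball$ gives~\eqref{eq:issnew}.
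\end{IEEEproof}

For $r>0$, let $\rho^*(x_0,r)$ be the supremum of the levels $\sigma$ at which some causal controller ensures
\begin{equation}\label{eq:uub}
\limsup_{t\to\infty}\ \sup_\omega|x(t)|<r .
\end{equation}
By definition, no control method can exceed this level.

\begin{corollary}\label{cor:opt}
Let Assumption~\ref{as:lip} hold and let $\rho<\rho^*(x_0,r)$. There are $\tau>0$, a constant $c$ and a bridge with which Algorithm~\ref{alg}, for every $T\ge\tau$, is recursively feasible and ensures~\eqref{eq:uub} against disturbances bounded by $\rho$.
\end{corollary}
\begin{IEEEproof}
Take a causal controller that ensures~\eqref{eq:uub} at a level $\sigma>\rho$. It achieves~\eqref{eq:iss} with $\mu=0$, $\chi=0$ and $b(t)=\sup_\omega|x(t)|$, which is finite by~\eqref{eq:growth}. Choose $c\in(1,\sigma/\rho]$ with $\limsup_{t}b(t)+(c-1)\rho/L<r$, then choose $\tau<L^{-1}\ln c$, and apply Theorems~\ref{th:feas} and~\ref{th:stab}.
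\end{IEEEproof}

\begin{remark}
Computing $S^*$ is a robust reachability problem, and we do not claim that it is tractable in high dimension. Any smaller bridge can be used, and an approximation of a bridge also preserves recursive feasibility. Let $\mu=0$ and $w_0=\rho$, let $\varsigma>0$, and suppose that $\rho'=\rho+2\varsigma/\eta(\tau)$ satisfies $c\rho'\le\sigma$. Suppose that each of $\tilde S(s)$ and $S(s,c\rho')$ is contained in the other plus $\varsigma\Ball$, and replace the set in~\eqref{eq:rc} by $\tilde S(s)\oplus(\rho'G(s-t_k)+\varsigma)\Ball$. Then~\eqref{eq:peak} gives $x(t_{k+1})\in S(t_{k+1},c\rho')\oplus\rho'G(0)\Ball$, and Lemma~\ref{lem:steer} at the level $\rho'$ supplies a feasible pair. For a bounded bridge, each $\tilde S(s)$ may be a finite set.
\end{remark}

\subsection{An Explicit Disturbance Bound}
We next build a bridge of balls from the usual ingredients of MPC, with no reachability computation.

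\begin{assumption}\label{as:term}
There are a matrix $K$ and constants $\gamma,\epsilon>0$ such that $Kx\in\Ucal$ and $[x,f(x,Kx)]\le-\gamma|x|$ for $|x|\le\epsilon$. For some $T_0\ge\tau$ and $\alpha\in(0,1]$, there is a nominal trajectory $(\bar x,\bar u)$ on $[0,T_0]$ with $\bar x(0)=x_0$ and $|\bar x(T_0)|\le\alpha\epsilon$.
\end{assumption}

The standing assumptions of~\cite{sun} imply Assumption~\ref{as:term} in the $P$-norm. Their terminal feedback, taken from~\cite{chen}, satisfies $\frac{\dd}{\dd t}\|x\|_P^2\le-\|x\|_{Q^*}^2$ with $Q^*=Q+K^\top RK$. This gives $\gamma=\lambda_{\min}(Q^*)/(2\lambda_{\max}(P))$, the rate in~\eqref{eq:old}. Initial feasibility of their problem gives $\bar x$ with $T_0=T$.

\begin{theorem}\label{th:explicit}
Let Assumptions~\ref{as:lip} and~\ref{as:term} hold, and let
\begin{equation}\label{eq:sharp}
\rho<\rho^\sharp:=\epsilon\min\big\{\gamma e^{-L\tau},\,(\gamma+(1-\alpha)L)e^{-LT_0}\big\}.
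\end{equation}
Choose $\mu\in[0,\gamma)$ and $c>e^{L_\mu\tau}$ with $\sigma:=c\rho<e^{L\tau}\rho^\sharp$, which is possible for all small $\mu\ge0$. Then the balls~\eqref{eq:balls} below satisfy Assumption~\ref{as:init} for every $T\ge\tau$ and $w_0\in[0,\rho]$. With them, Algorithm~\ref{alg} is recursively feasible and the state is bounded. There is a time $T_1$, independent of $T$ and $\omega$, such that for $t\ge T_1$
\begin{equation}\label{eq:lin}
|x(t)|\le\epsilon e^{-\gamma(t-T_1)}+\Big(\frac{c}{\gamma-\mu}+\frac{c-1}{L_\mu}\Big)\bar w(t).
\end{equation}
If $\mu>0$, then $\omega(t)\to0$ implies $x(t)\to0$.
\end{theorem}
\begin{IEEEproof}
Step 1: Extending the terminal feedback. Let $\pi(x)=x$ for $|x|\le\epsilon$ and $\pi(x)=\epsilon x/|x|$ otherwise, and put $\kappa(x)=K\pi(x)\in\Ucal$. For $|x|>\epsilon$, the vectors $x$, $\pi(x)$ and $x-\pi(x)$ are positive multiples of each other. Adding and subtracting $f(\pi(x),\kappa(x))$ therefore gives $[x,f(x,\kappa(x))]\le-\gamma\epsilon+L(|x|-\epsilon)$. Hence, for all $x$,
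\begin{equation}\label{eq:q}
\begin{gathered}
[x,f(x,\kappa(x))]\le q(|x|),\\
q(r)=\max\{-\gamma r,\ Lr-(L+\gamma)\epsilon\}.
\end{gathered}
\end{equation}

Step 2: The bridge. For a continuous $d:[0,\infty)\to[0,\sigma]$, define $r_d(t)=0$ for $t<\tau$ and
\begin{align*}
r_d(t)&=\int_\tau^te^{L(t-s)}d(s)\,\dd s,\qquad \tau\le t<T_0,\\
r_d(T_0)&=\alpha\epsilon+\int_\tau^{T_0}e^{L(T_0-s)}d(s)\,\dd s,\\
\dot r_d(t)&=q(r_d(t))+d(t),\qquad t>T_0 .
\end{align*}
Since $q$ is Lipschitz and $q(0)=0$, the function $r_d$ is nonnegative and nondecreasing in $d$. With $d_{t,m}(s)=\min\{\sigma,me^{\mu(t-s)}\}$, set
\begin{equation}\label{eq:balls}
S(t,m)=\begin{cases}\bar x(t)+r_{d_{t,m}}(t)\Ball,&t<T_0,\\ r_{d_{t,m}}(t)\Ball,&t\ge T_0.\end{cases}
\end{equation}
These sets are nondecreasing in $m$.

Let $t\ge\tau$, $z(t)\in S(t,m)$, $v\in m\Ball$ and $d=d_{t,m}$. Apply $\bar u$ before $T_0$ and the feedback $\kappa$ from then on. A solution exists by Peano's theorem and~\eqref{eq:growth}, and it defines an input. For $s\ge t$ we have $|e^{-\mu(s-t)}v|\le d(s)$. Assumption~\ref{as:lip}, inequality~\eqref{eq:q} and the comparison principle give $|z(s)-\bar x(s)|\le r_d(s)$ before $T_0$ and $|z(s)|\le r_d(s)$ from $T_0$ on. Since $d_{s,m'}=d$ for $m'=e^{-\mu(s-t)}m$, the family $S$ is a bridge after time $\tau$.

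The same control law, started at $x_0$ without disturbance, keeps the state in $S(s,0)$ for all $s\ge0$. So problem~\eqref{eq:ocp} is feasible at $t_0$, and Theorems~\ref{th:feas} and~\ref{th:stab} apply.

Step 3: The radii. The inequality $\sigma<e^{L\tau}\rho^\sharp$ says that
\[
\sigma<\gamma\epsilon,\qquad \sigma e^{L(T_0-\tau)}<(\gamma+(1-\alpha)L)\epsilon .
\]
Let $r_\sigma$ correspond to $d\equiv\sigma$. The two inequalities are equivalent, respectively, to
\[
q(\epsilon)+\sigma<0,\qquad Lr_\sigma(T_0)-(L+\gamma)\epsilon+\sigma<0 .
\]
If $r_\sigma(T_0)>\epsilon$, the second bounds $q+\sigma$ above by a negative constant on $[\epsilon,r_\sigma(T_0)]$. In every case, then, $r_\sigma(T_1)\le\epsilon$ for some $T_1\ge T_0$, and the first inequality keeps $r_\sigma\le\epsilon$ afterwards. Every $r_d\le r_\sigma$ is thus bounded and obeys $\dot r_d=-\gamma r_d+d$ after $T_1$. For $t\ge T_1$, integration gives
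\[
r_{d_{t,m}}(t)\le\epsilon e^{-\gamma(t-T_1)}+\frac{m}{\gamma-\mu}.
\]
Boundedness of the state and~\eqref{eq:lin} now follow from~\eqref{eq:incl}. Finally, $\bar w(t)\to0$ when $\mu>0$ and $\omega(t)\to0$.
\end{IEEEproof}

\begin{remark}
Conditions~\eqref{eq:old} imply
\[
\rho<\frac{(1-\alpha)\epsilon}{\tau}e^{-LT}\le\epsilon e^{-LT}\min\{\gamma,(1-\alpha)L\},
\]
and the bound in~\cite[Theorem~1]{hashimoto} is, in our notation, smaller than $\alpha\gamma\epsilon e^{-LT_0}$. By contrast, $\rho^\sharp\ge\gamma\epsilon e^{-LT_0}$ for every $\tau\le T_0$. Theorem~\ref{th:explicit} therefore exceeds both bounds. With $T_0=T$, it covers every disturbance level allowed in~\cite{sun} even if the guaranteed inter-event time is raised to the full horizon.
\end{remark}

\begin{remark}
For $\mu=0$ and $c\downarrow e^{L\tau}$, the ultimate bound in~\eqref{eq:lin} tends to $\rho e^{L\tau}/\gamma+\rho\eta(\tau)$, which is linear in $\rho$ and independent of $T$. Under~\eqref{eq:old}, the first term is less than $(1-\alpha)\epsilon/\ln(1/\alpha)\le(1+\alpha)\epsilon/2$. The second is at most $(1-\alpha)\epsilon/2$, because $(e^a-1)/a\le\frac12(e^a+\frac1{a-1})$ for $a>1$. (This is clear for $a\ge2$, and for $a<2$ it follows from $(e^a-1)/a\le(e^a+1)/2$.) So~\eqref{eq:old} alone, with $c$ close to $e^{L\tau}$, makes the state enter $\epsilon\Ball$ and remain there. We claim entry into the smaller ball $\alpha\epsilon\Ball$ only when the ultimate bound is below $\alpha\epsilon$.
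\end{remark}

\subsection{Sharpness Analysis}
Call a causal controller \emph{event-based} if it generates instants $0=t_0<t_1<\cdots\to\infty$ with two properties. Whether $t_{k+1}\le t$ is determined by $\omega$ on $[0,t]$, and the input signal played on $[t_k,t_{k+1})$ is selected from $\omega$ on $[0,t_k]$. This class contains Algorithm~\ref{alg} and allows any triggering rule.

\begin{theorem}[Sharpness]\label{th:sharp}
Consider the scalar plant $\dot x=Lx+u+\omega$ with $\Ucal=[-\sigma,\sigma]$. The specification $\Xcal\equiv\{0\}$ is achievable from $x_0=0$ at level $\sigma$. For disturbances bounded by $\rho$, the following hold.

1) If an event-based controller keeps every trajectory bounded, then $\rho\le\sigma$, and for some disturbance all its inter-event times are at most $L^{-1}\ln(\sigma/\rho)$.

2) If the inter-event times of an event-based controller are always at least $\tau$, then $\limsup_t|x(t)|\ge\rho(e^{L\tau}-1)/L$ for some disturbance.

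3) For $\sigma=(L+\gamma)\epsilon$ and $x_0=\frac\sigma L-(\frac\sigma L-\alpha\epsilon)e^{-LT_0}$, Assumption~\ref{as:term} holds. If $\rho>(\gamma+(1-\alpha)L)\epsilon e^{-LT_0}$, no controller keeps every trajectory from this $x_0$ bounded.
\end{theorem}
\begin{IEEEproof}
The controller $u=-\omega$ achieves $\Xcal\equiv\{0\}$. We use two observations. First, once $|x|>(\sigma-\rho)/L$, a constant disturbance of size $\rho$ with the sign of $x$ (either sign if $x=0$) gives $\frac{\dd}{\dd t}|x|\ge L|x|-\sigma+\rho$, so the state diverges under every input. Second, continue a disturbance from $t_k$ by $+\rho$ or by $-\rho$, and let $t^+$ and $t^-$ be the next events in the two cases. Until $\min\{t^+,t^-\}$ the same input is played, so the two states at time $s$ differ by $2\rho(e^{L(s-t_k)}-1)/L$.

1) By the first observation, all trajectories satisfy $|x|\le(\sigma-\rho)/L$, and so $\rho\le\sigma$. The second then gives $\min\{t^+,t^-\}-t_k\le L^{-1}\ln(\sigma/\rho)$. At each event, choose the sign that leads to the earlier next event and hold it until then.

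2) By the second observation, one of the two signs gives $|x(t_k+\tau)|\ge\rho(e^{L\tau}-1)/L$. Choose it at each event.

3) Take $K=-(L+\gamma)$ and $\bar u\equiv-\sigma$, which gives $\bar x(T_0)=\alpha\epsilon$. The condition on $\rho$ is equivalent to $x_0>(\sigma-\rho)/L$, so the first observation applies.
\end{IEEEproof}

\begin{remark}
Let $\mu=0$. Part 1) shows that the factor $e^{-L\tau}$ in~\eqref{eq:rhomax} cannot be increased, even if $\tau$ is required only as an average inter-event time for each disturbance. Part 2) matches the additive term in~\eqref{eq:issnew} as $c\downarrow e^{L\tau}$. Part 3) shows that $\rho^\sharp$ is the exact threshold under Assumptions~\ref{as:lip} and~\ref{as:term} whenever the second term in~\eqref{eq:sharp} is the minimum, that is, when
\begin{equation}\label{eq:long}
T_0\ge\tau+L^{-1}\ln\big(1+(1-\alpha)L/\gamma\big).
\end{equation}
These statements concern the class of plants. A particular plant may allow more at a given $\tau$, and we do not claim that $\rho^\sharp$ is exact when~\eqref{eq:long} fails.
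\end{remark}

\section{Numerical Examples}\label{sec:examples}
The numbers in this section are guarantees computed from the theorems. They do not come from simulation.

The first example is the cart-damper-spring system of~\cite{sun}, with nominal dynamics
\[
\dot x_1=x_2,\qquad \dot x_2=-0.72x_1e^{-x_1}-0.336x_2+0.8u,
\]
where $|u|\le1$, $x_0=(0.6,-0.4)$ and $\tau=1.2$. The largest Euclidean disturbance bound reported there is $5.8\times10^{-4}$. Take the constants of~\cite{sun} as given: $L=1.4$, $\epsilon=0.03$, $\alpha=0.8$, $T_0=2$, $\lambda_{\min}(Q^*)=0.1$ and $\lambda_{\max}(P)\approx0.2133$. Then $\gamma\approx0.234$, condition~\eqref{eq:long} holds, and $\rho^\sharp\approx9.4\times10^{-4}$ in the $P$-norm. This allows the Euclidean bound $2.0\times10^{-3}$.

A bridge fitted to the plant does much better. Put $y=x_2+0.4x_1$ and $|x|=(x_1^2+y^2)^{1/2}$. On $0.8\Ball$ the feedback
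\[
0.8u=-(0.9744-0.72e^{-x_1})x_1-0.464y
\]
satisfies $|u|\le1$. It gives $\dot x_1=-0.4x_1+y$ and $\dot y=-x_1-0.4y$, so $|x|$ decays at the rate $0.4$. Hence
\[
S(t,m)=\big(0.621e^{-0.4t}+2.5m(1-e^{-0.4t})\big)\Ball
\]
is a bridge after time $0$ for $\mu=0$ and $\sigma=0.216$, and $x_0\in S(0,0)$. In the coordinates $(x_1,y)$, the symmetric part of $\partial f/\partial x$ has diagonal $(-0.4,0.064)$, and its off-diagonal entry has modulus at most $0.955$ for $|x_1|\le0.8$. Continuing the spring term along its tangents outside that interval, we obtain Assumption~\ref{as:lip} with $L=0.82$.

Condition~\eqref{eq:cond} now holds with $c=2.7$ and $\rho=0.08$. By~\eqref{eq:rc} and~\eqref{eq:incl}, predicted and actual states stay in $0.79\Ball$, so the continuation plays no role. For every $T\ge1.2$ we get $|x(t)|\le0.621e^{-0.4t}+8.9\bar w(t)$. As $|\omega|\le1.22\|\omega\|$, Euclidean disturbances up to $0.065$ are admitted, more than $100$ times the value in~\cite{sun} at the same guaranteed inter-event time. This gain reflects both the larger region covered by the bridge and the one-sided constant.

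The second example shows that a sharper analysis of the earlier algorithms could not give Theorem~\ref{th:stab}. For $N\ge3$, let
\[
\dot x_1=-\tanh x_1+\omega_1,\qquad \dot x_2=g(x_2)+\phi(x_1)u+\omega_2,
\]
with $|u|\le2$ and $x_0=(N+3,0)$. Here $g(a)=a$ for $a\le0$ and $g(a)=\sin a$ for $a\ge0$. The smooth function $\phi$ takes values in $[0,1]$, vanishes on $[2,N]$, equals $1$ outside $(1,N+1)$, and has $|\phi'|\le2$. The plant is twice continuously differentiable with a stabilizable linearization, and Assumption~\ref{as:lip} holds in the Euclidean norm with $L=3$ for all $N$.

Consider a scheme that minimizes a quadratic cost with $R>0$ subject to the input constraint and upper bounds on $\|\hat x\|_P$, as in~\cite{li,sun,hashimoto}, with $Q$ and $P$ diagonal. Since $u$ does not affect $x_1$, the unique minimizer at a feasible state with $x_2=0$ is $u=0$. Let $\omega=0$ until $x_1=N$, and $\omega=(0,-\rho)$ afterwards. The input then has no effect for at least $N-2$ time units, after which $x_2\le-\rho(e^{N-2}-1)$. If $\rho>2e^{2-N}$, then $\dot x_2\le x_2+2-\rho<0$ from that moment on, and the state diverges.

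A causal controller, however, tolerates $\sigma=1/4$ for every $N$. Apply $u=2$ on $[0,1]$, during which $\phi=1$, so that $x_2(1)\in[3/4,13/4]$. Next apply $u=0$ until $x_1=1$, which happens by time $2(N+2)$. Meanwhile $x_2$ stays in $[1/2,4]$, because $\sin\frac12>\frac14$ and $\sin4<-\frac14$. Then apply $u=-2\,\mathrm{sat}(x_2)$, with saturation at $\pm1$. Within four more time units the state is in the square $[-1,1]^2$, which is invariant and on which $\frac{\dd}{\dd t}\|x\|\le-\frac34\|x\|+\|\omega\|$. Thus~\eqref{eq:iss} holds with $\mu=0$, $\chi(m)=4m/3$ and $b(t)\to0$. By Theorem~\ref{th:stab}, Algorithm~\ref{alg} tolerates every $\rho<e^{-3\tau}/4$, with a linear gain independent of $N$.

\section{Conclusion and Future Work}\label{sec:conclusion}
For one-sided Lipschitz plants with disturbances in a norm ball, a suitable robustness constraint lets integral-type ET-MPC tolerate any fraction below $e^{-L\tau}$ of the disturbance handled by an arbitrary causal controller, for every horizon $T\ge\tau$. The same condition gives recursive feasibility and the state bound, and the fraction is sharp over this class of plants. From a terminal feedback and one nominal trajectory we obtained an explicit disturbance bound, which is exact under~\eqref{eq:long}. It remains open to find the exact threshold when~\eqref{eq:long} fails, to treat benchmarks whose disturbances are confined to a subspace, and to compute large bridges efficiently.

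\end{document}
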